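\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{url}

\title{Bounded and uncomputable gaps in $i$\textsc{-Mark} games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\DeclareMathOperator{\SG}{SG}
\DeclareMathOperator{\mex}{mex}
\DeclareMathOperator{\opt}{opt}
\newcommand{\imark}{i\textsc{-Mark}}
\newcommand{\N}{{\mathbb N}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\MM}{{\mathcal M}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\maketitle

\begin{abstract}
Let $D$ be a finite set of integers greater than $1$. A move in the game $\imark(\{1\},D)$ removes one token from a pile, or divides the pile size by an element of $D$ that divides it. Friman and Nivasch (2021) proved that for $D=\{2,3\}$ each of the Sprague--Grundy values $0,1,2$ recurs with bounded gaps, and they left the value $3$ as an open problem.

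We examine how far their result extends. The values $0,1,2$ have bounded gaps for every $D$ that contains $2$. For $D=\{2,3\}$ the value $3$ has gaps at most $4320$, which solves the open problem. For $D=\{2,d\}$ with $d\ge3$, the value $3$ has bounded gaps if and only if the exponent of $2$ in $d$ is even. Finally, we prove a lower bound. For every sufficiently large fixed $v$, it is undecidable, given $D$, whether the value $v$ has bounded gaps, and among the games in which it does, the maximum gap is not bounded by any computable function of $\max D$. This holds even when $D$ contains $2$ and consists of even numbers of the form $2^a3^b$.
\end{abstract}

\section{Introduction}

Sopena~\cite{Sopena} defined a family of impartial games $\imark(S,D)$ whose positions are the nonnegative integers. From position $n$ one may move to $n-s$ if $s\in S$ and $s\le n$, and to $n/d$ if $d\in D$ and $n$ is a positive multiple of $d$. A player who cannot move loses. In this paper we always have $S=\{1\}$, and $D$ is a finite set of integers greater than $1$.

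\subsection{Related games}

The family derives from the game \textsc{Mark}, in which division is always allowed and the result is rounded down. Polynomial-time strategies for \textsc{Mark} and its generalizations were given by Fraenkel~\cite{Fraenkel} and Guo~\cite{Guo}.

Games on several piles can be much more complicated. Larsson and W\"astlund~\cite{LW} showed that games given by a finite list of move vectors can simulate arbitrary computations. Related constructions are due to Fink~\cite{Fink} and to Gurvich and Vyalyi~\cite{GV}. These works concern the set of losing positions, and they allow moves that add tokens to some of the piles.

\subsection{Background on impartial games}

We write $\opt(p)$ for the set of \emph{options} of a position $p$, that is, the positions one move away from it. The \emph{Sprague--Grundy (SG) value} of $p$ is
\[
\SG(p)=\mex\{\SG(p'):p'\in\opt(p)\},
\]
where $\mex X$ is the least element of $\N=\{0,1,\ldots\}$ outside $X$. Positions of value $0$ are called \emph{$P$-positions}, and the others \emph{$N$-positions}. For brevity we say that a position ``is $P$'' or ``is $N$''. Two positions joined by a move have different values, and a position of value $v$ has options of all smaller values.

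Following Nivasch and Rubinstein~\cite{NR}, we call a position $n>0$ of $\imark(\{1\},D)$ a \emph{bottleneck} if no element of $D$ divides it. In that case $\SG(n)=1$ if $n-1$ is $P$, and $\SG(n)=0$ otherwise. In particular, exactly one of $n-1,n$ is $P$.

\subsection{\boldmath Previous results on gaps in $i$-Mark}

Let $c_v(D)$ be the least $c$ such that, in $\imark(\{1\},D)$, any $c$ consecutive positive integers include a position of SG value $v$. If there is no such $c$ we write $c_v(D)=\infty$. Otherwise we say that $v$ has \emph{bounded gaps}.

Friman and Nivasch~\cite{FN} studied these constants for $D=\{2,3\}$, where the SG sequence has no apparent pattern. They proved that $c_0=4$, $c_1\le10$ and $c_2\le49$, with a separate case analysis for each value. The largest gap they observed for the value $3$ was $240$. They left the finiteness of $c_3$ open, and suggested that a much longer case analysis might establish it. Nivasch and Rubinstein~\cite{NR} later found a polynomial-time algorithm for the SG function of $\imark(\{1\},D)$ whenever $|D|=2$. They mention the question about the value $3$ but do not settle it, and we know of no further progress on it.

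Some hypothesis on $D$ is needed for such results. If $D=\{d\}$ with $d$ odd, then the value $2$ is confined to two exponentially growing sequences~\cite[Theorem~1]{FN}.

\subsection{Our contributions}

We first show that for the values $0,1,2$ it is enough to assume $2\in D$. If moreover $3\notin D$, we give a criterion for an arbitrary value to have bounded gaps. See Section~\ref{sec_012}.

Second, we solve the problem of Friman and Nivasch by proving that $c_3(\{2,3\})\le4320$. See Section~\ref{sec_23}.

Third, we show that $3$ is the first value for which the assumption $2\in D$ is not enough. For $d\ge3$, the constant $c_3(\{2,d\})$ is finite exactly when the exponent of $2$ in $d$ is even. In $\imark(\{1\},\{2,6\})$ the value $3$ occurs infinitely often, but only along two geometric progressions. See Section~\ref{sec_2d}.

Our main result is a lower bound. There is an absolute constant $v_0$ such that, for each fixed $v\ge v_0$, the finiteness of $c_v(D)$ is undecidable, and the finite values of $c_v(D)$ admit no computable bound in terms of $D$. So no algorithmic case analysis can settle the gap question for all games. The sets $D$ in our construction contain $2$ and involve only the primes $2$ and $3$, and all of them satisfy $c_0,c_1,c_2\le436$. See Section~\ref{sec_lower}.

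\section{\boldmath Analysis of $i$-Mark$(\{1\},D)$ for $2\in D$}\label{sec_012}

In this section we assume that $2\in D$. Let $R$ be the product of the primes $p\ge5$ that divide some element of $D$ (so $R=1$ if there are none). For every $d\in D$ and every integer $t\neq0$,
\begin{equation}\label{eq_div}
\text{if } 6Rt\mid n, \text{ then }\quad d\mid n+t \iff d\mid t.
\end{equation}
Indeed, $n+t=t(1+n/t)$, and the second factor is coprime to $d$.

\begin{lemma}\label{lem_left}
Let $n$ be a positive multiple of $36R$. If $n$ is $P$, then $n-2$ is $P$. If $n-2$ is $P$, then $3\in D$, the position $n/2-2$ is $P$, and the position $n/3-2$ is $N$.
\end{lemma}

\begin{proof}
By (\ref{eq_div}), $n-1$ and $n/2-1$ are bottlenecks. The first claim follows. Suppose $n-2$ is $P$. Then its option $n/2-1$ is $N$, so $n/2-2$ is $P$, and so $n-4$ is $N$. The position $n-3$ is also $N$, so it must have a division option that is $P$. By (\ref{eq_div}) the divisor can only be $3$. Hence $3\in D$, the position $n/3-1$ is $P$, and $n/3-2$ is $N$.
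\end{proof}

\begin{theorem}\label{thm_012}
If $2\in D$, then $c_v(D)\le432R+4$ for $v=0,1,2$.
\end{theorem}

\begin{proof}
Let $n$ be a positive multiple of $432R$. We show that $0,1,2$ all occur in $[n,n+4]$. For $1\le k\le4$ put $z_k=\SG(n/k+1)$. Since $n/k+1$ is a bottleneck, $z_k=1$ if $n/k$ is $P$, and $z_k=0$ otherwise. Throughout the proof we read off the options of a position from (\ref{eq_div}).

One of $n,n+1$ has value $0$. The positions $n$ and $n/2$ are not both $P$, so
\[
\SG(n+2)=\mex\{z_1,z_2\}\in\{1,2\}.
\]
If $3\in D$ and $z_3=0$, then $\SG(n+3)=\mex\{\SG(n+2),0\}=3-\SG(n+2)$, and we are done.

In the remaining cases we claim that $z_1=z_2=z_4=0$. If $3\notin D$, this is immediate from Lemma~\ref{lem_left}. Suppose $3\in D$ and $z_3=1$. Then $n/3$ is $P$, so $n$ is $N$. Lemma~\ref{lem_left}, applied to $n/3$ and then to $n/6$, shows that $n/6-2$ and $n/12-2$ are $P$. The same lemma, applied to $n/2$ and to $n/4$, now shows that these two positions are $N$. This proves the claim.

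It follows that $\SG(n+2)=1$ and $\SG(n/2+2)=\mex\{z_2,z_4\}=1$. Every option of $n+3$ has value $1$, so $\SG(n+3)=0$. The options of $n+4$ are $n+3$, $n/2+2$, and possibly $n/4+1$, with values $0,1,0$. Hence $\SG(n+4)=2$.
\end{proof}

When $3\notin D$ we can say more. Let $h$ be the SG function of the variant of the game that stops at $1$ instead of $0$:
\[
h(1)=0,\qquad h(t)=\mex\{h(t'):t'\in\opt(t)\}\quad\text{for }t\ge2.
\]

\begin{theorem}\label{thm_h}
Suppose $2\in D$ and $3\notin D$. Then $c_v(D)$ is finite if and only if $h$ takes the value $v$. If $t$ is the least position with $h(t)=v$, then
\[
t\le c_v(D)\le 36R\cdot t!+t.
\]
\end{theorem}

\begin{proof}
We prove by induction on $t\ge1$ that $\SG(n+t)=h(t)$ for every positive multiple $n$ of $36R\cdot t!$. By Lemma~\ref{lem_left}, $n$ is $N$, so the bottleneck $n+1$ has value $0$. This is the case $t=1$.

Let $t\ge2$. By (\ref{eq_div}), the options of $n+t$ are $n+(t-1)$ and the positions $n/d+t/d$ with $d\in D$, $d\mid t$. The numbers $n$ and $n/d$ are multiples of $36R\cdot(t-1)!$, so by induction these options have values $h(t-1)$ and $h(t/d)$. Therefore $\SG(n+t)=h(t)$.

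Thus every positive multiple of $36R\cdot t!$ is followed by the values $h(1),\ldots,h(t)$. This gives both bounds. If $h$ omits $v$, it gives arbitrarily long intervals without $v$.
\end{proof}

We record one more fact for later use:
\begin{equation}\label{eq_even}
\text{if all elements of $D$ are even, then $h(t)=0$ exactly when $t$ is odd.}
\end{equation}
This follows by induction, since an odd $t>1$ can only move to $t-1$, while every even $t$ has the odd option $t-1$.

\section{\boldmath The value $3$ in $i$-Mark$(\{1\},\{2,3\})$}\label{sec_23}

In this game the bottlenecks are the positions congruent to $1$ or $5$ modulo $6$.

\begin{theorem}\label{thm_23}
In $\imark(\{1\},\{2,3\})$, for every $j\ge0$, at least one of the positions $3888j+474$ and $3888j+906$ has SG value $3$. Consequently, $c_3(\{2,3\})\le4320$.
\end{theorem}

The proof combines four local rules. The first of them is implicit in~\cite[Observation~5]{NR}.

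\begin{lemma}\label{lem_rules}
The following hold in $\imark(\{1\},\{2,3\})$.
\begin{itemize}
\item[(a)] For every $k\ge1$, the position $12k+2$ is $N$.
\item[(b)] If $k\ge1$ and $6k+4$ is $P$, then $2k+1$ is $P$.
\item[(c)] If $x$ is a positive multiple of $12$ and $x-2$ is $N$, then $6x+6$ is $P$.
\item[(d)] If $m$ is a positive multiple of $6$ and $m$ is $P$, then $\SG(6m+6)=3$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) If the option $6k+1$ is $P$, we are done. Otherwise $6k$ is $P$, so $12k$ is $N$, and so the option $12k+1$ is $P$.

(b) The options $3k+2$ and $6k+3$ of $6k+4$ are $N$. If $k$ is even, then $6k+2$ is $N$ by (a). If $k$ is odd, then $3k+2$ is a bottleneck, so $3k+1$ is $P$, and again $6k+2$ is $N$. Hence the other option of $6k+3$, namely $2k+1$, must be $P$.

(c) The bottleneck $x-1$ is $P$, so $x$ and $2x-2$ are $N$, and so the bottlenecks $x+1$ and $2x-1$ are $P$. Then $2x$ is $N$, $2x+1$ is $P$, and $6x+3$ is $N$. By (a), $3x+2$ is also $N$. Hence $6x+4$ is $P$ and $6x+5$ is $N$. The other two options of $6x+6$ are $3x+3$ and $2x+2$. Both can move to $x+1$, so both are $N$.

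(d) We have $\SG(m+1)=1$. The positions $2m$ and $3m$ are $N$, so the bottlenecks $2m+1$ and $3m+1$ are $P$, and so $6m+3$ and $3m+2$ are $N$. It follows that
\begin{align*}
\SG(2m+2)&=\mex\{\SG(2m+1),\SG(m+1)\}=2,\\
\SG(3m+3)&=\mex\{\SG(3m+2),\SG(m+1)\}=0,\\
\SG(6m+4)&=\mex\{\SG(6m+3),\SG(3m+2)\}=0.
\end{align*}
The last equation gives $\SG(6m+5)=1$. Thus the options of $6m+6$ have values $0$, $1$ and $2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_23}]
We claim that $108j+10$ and $108j+22$ are not both $P$. For $j=0$, the values of $0,\ldots,5$ are $0,1,0,2,1,0$, so $10$ is $N$.

Let $j\ge1$, and suppose both positions are $P$. Rule (b), applied to $108j+10$, shows that $36j+3$ is $P$. Hence the bottleneck $12j+1$ is $N$, and $12j$ is $P$. On the other hand, the bottleneck $54j+11$ is an option of $108j+22$, so it is $N$, and $54j+10$ is $P$. By rule (b), $18j+3$ is $P$. Hence the bottleneck $6j+1$ is $N$, and $6j$ is $P$. This is impossible, because $6j$ is an option of $12j$.

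So rule (c) applies to $x=108j+12$ or to $x=108j+24$. Rule (d) with $m=6x+6$ then gives $\SG(36x+42)=3$, which is the first assertion. Any $3888+432=4320$ consecutive positive integers contain both $3888j+474$ and $3888j+906$ for some $j\ge0$.
\end{proof}

\section{\boldmath The value $3$ in $i$-Mark$(\{1\},\{2,d\})$}\label{sec_2d}

Let $\nu(t)$ denote the exponent of $2$ in $t$. Put $e(t)=0$ if $t$ is odd, $e(t)=1$ if $\nu(t)$ is odd, and $e(t)=2$ if $\nu(t)$ is even and positive.

\begin{theorem}\label{thm_2d}
Let $d\ge3$. Then $c_3(\{2,d\})$ is finite if and only if $\nu(d)$ is even.
\end{theorem}

\begin{proof}
The case $d=3$ is Theorem~\ref{thm_23}. For $d\ge4$, by Theorem~\ref{thm_h} we need to determine whether $h$ takes the value $3$.

Suppose $\nu(d)$ is odd. A subtraction changes the parity of $t$, and a division changes the parity of $\nu(t)$, so every move changes $e(t)$. Furthermore, if $e(t)\ge1$ then $e(t-1)=0$, and if $e(t)=2$ then $e(t/2)=1$. Hence $h=e$, and $h$ omits $3$. For arbitrary $d$, the same argument shows that $h(t)=e(t)$ for $t<d$.

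Suppose $\nu(d)$ is even and positive. Then $h(d/2)=1$, so (\ref{eq_even}) gives $h(d)=2$. The options $2d-1,2,d$ of $2d$ have values $0,1,2$, so $h(2d)=3$.

It remains to consider odd $d\ge5$. We repeatedly use the following observation: if $t$ is odd and $h(t)=0$, then each of $t+2$ and $2t+1$ has value $0$, provided that it is not a multiple of $d$.

Let $d\equiv3\pmod4$. Then $h(d-1)=1$, so $h(d)=2$. From $h(d-2)=0$ we get $h(2d-3)=h(2d-1)=0$. Since $h(2)=1$, we have $h(2d)=3$.

Let $d\equiv1\pmod4$ and $d\ge9$. The number $(d+1)/2$ is odd and has value $0$, so $h(d+2)=0$, and so $h(t)=0$ for all odd $t$ with $d<t<3d$. Both options of $3d-1$ are of this form. Hence $h(3d-1)=1$ and $h(3d)=\mex\{1,h(3)\}=2$. From $h(3d-2)=0$ we get $h(6d-3)=h(6d-1)=0$. Since $h(6)=1$, we have $h(6d)=3$.

Finally, let $d=5$. The values $h(1),\ldots,h(22)$ are
\[
0,1,0,2,1,\quad 2,0,1,0,2,\quad 0,1,0,1,2,\quad 0,1,2,0,1,\quad 0,1.
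\]
From $h(21)=0$ we get $h(43)=h(87)=h(89)=0$. Then $h(44)=\mex\{0,h(22)\}=2$ and $h(45)=\mex\{2,h(9)\}=1$. Since $h(18)=2$, we have $h(90)=3$.
\end{proof}

The next example shows that a value with unbounded gaps can still occur infinitely often.

\begin{theorem}\label{thm_26}
In $\imark(\{1\},\{2,6\})$, the positions of SG value $3$ are exactly $24\cdot12^k$ and $108\cdot12^k$ for $k\ge0$.
\end{theorem}

\begin{proof}
The values of $0,\ldots,5$ are $0,1,0,1,2,0$. By induction, a position $n\ge5$ is $P$ exactly when it is odd. Write $n=2^a3^bm$ with $m$ coprime to $6$. Each division lowers $a$ by $1$ and preserves $m$. If $m>1$, induction on $a$ therefore gives $\SG(n)=e(n)$.

For $m=1$, consider the sequences $r_a=(\SG(2^a3^b))_{b\ge0}$. Direct calculation gives
\[
r_0=1,1,0,0,\ldots;\qquad r_1=0,2,2,1,1,\ldots;\qquad r_2=2,1,1,3,2,2,\ldots.
\]
For $a\ge3$ we have $r_a(b)=\mex\{0,r_{a-1}(b),r_{a-1}(b-1)\}$, where the last term is absent if $b=0$. By induction, for every $k\ge1$,
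\[
r_{2k}=\underbrace{2,\ldots,2}_{k},1,1,3,2,2,\ldots;\qquad
r_{2k+1}=\underbrace{1,\ldots,1}_{k},3,2,2,1,1,\ldots.
\]
So the value $3$ occurs exactly at $2^{2k}3^{k+2}$ and $2^{2k+1}3^k$ for $k\ge1$.
\end{proof}

\section{Games with uncomputably large gaps}\label{sec_lower}

\begin{theorem}\label{thm_lower}
There is a constant $v_0$ with the following property. For every $v\ge v_0$ there exist an integer $\ell\ge1$ and a finite set $E$ of even numbers of the form $2^a3^b$, with $2\in E$, such that the sets
\[
D_w=E\cup\{2^\ell3^w\},\qquad w\ge2,
\]
satisfy the following:
\begin{itemize}
\item It is undecidable, given $w$, whether $c_v(D_w)$ is finite.
\item For every computable function $f\colon\N\to\N$ there is a $w$ with $f(\max D_w)<c_v(D_w)<\infty$.
\end{itemize}
\end{theorem}

We use Theorem~\ref{thm_h} to pass to a subtraction game on two piles. As in~\cite{Fink,LW}, the $P$-positions of that game will record a computation. Here, however, no move may add tokens, and we must bound the SG values of \emph{all} positions. We arrange that the $P$-positions are almost evenly spaced while the computation runs, which keeps all the values small. When it halts, a $P$-position goes missing, and a larger value appears.

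\subsection{Games on two piles}

Let $K\ge2$, and let $\MM$ be a finite set of integer pairs $(\tau,s)$ with $\tau\ge1$ and $s\ge0$, which includes $(1,0),\ldots,(K-1,0)$. Consider the game on $\N^2$ in which one moves from $(a,x)$ to $(a-\tau,x-s)\in\N^2$ for some $(\tau,s)\in\MM$. Let $G$ be its SG function. We call $x$ the \emph{column} of $(a,x)$.

Let $D=\{2^\tau3^s:(\tau,s)\in\MM\}$. Then $2\in D$, and all elements of $D$ are even. For every $m$ coprime to $6$ we have
\begin{equation}\label{eq_hG}
h(2^{a+1}3^xm)=1+G(a,x).
\end{equation}
Indeed, the position on the left has at least one odd option, and its odd options have value $0$ by (\ref{eq_even}). Its even options correspond exactly to the options of $(a,x)$. So (\ref{eq_hG}) follows by induction on $a$.

The next lemma is a two-pile form of Ferguson's pairing property~\cite{Ferguson}. Ferguson's property concerns the values $0$ and $1$. For larger values on one pile, see Fox~\cite{Fox}.

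\begin{lemma}\label{lem_pair}
Let $0\le i<K$. Then $G(a,x)=i$ if and only if $a\ge i$ and $(a-i,x)$ is $P$.
\end{lemma}

\begin{proof}
We use induction on $a$, for all $i$ and $x$ at once. The case $i=0$ is trivial, so let $i\ge1$.

Suppose $a\ge i$ and $(a-i,x)$ is $P$. By induction, the options $(a-k,x)$, $1\le k\le i$, have values $i-k$. If some option $(a-\tau,x-s)$ had value $i$, then by induction $(a-i-\tau,x-s)$ would be $P$. This is impossible, since it is an option of $(a-i,x)$. Hence $G(a,x)=i$.

Conversely, suppose $G(a,x)=i$. Some option has value $i-1$, and by induction its first coordinate is at least $i-1$. So $a\ge i$. If $(a-i,x)$ had an option $(a-i-\tau,x-s)$ that is $P$, then by induction the option $(a-\tau,x-s)$ of $(a,x)$ would have value $i$. Hence $(a-i,x)$ is $P$.
\end{proof}

\subsection{A cellular automaton}

Fix a Turing machine whose halting problem on unary inputs is undecidable. In the standard way (see Smith~\cite{Smith}), view it as a cellular automaton on $\Z$ with a finite alphabet $\Gamma$, a blank letter $\square$, and a local rule $\varphi\colon\Gamma^3\to\Gamma$ with $\varphi(\square,\square,\square)=\square$. Its initial configurations are the words $AB^{w-1}$, $w\ge2$, surrounded by blanks, where the letter $A$ carries the head. Let $H\subseteq\Gamma\setminus\{\square\}$ be the set of letters that carry a halted head.

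We make the automaton one-way by the usual device of splitting each step in two. Let $Q=\Gamma\cup\Gamma^2$, where $(\square,\square)$ is identified with $\square$. Define $F\colon Q^2\to Q$ by
\[
F(q,q')=(q,q'),\qquad F\bigl((q,q'),(q',q'')\bigr)=\varphi(q,q',q'')\qquad(q,q',q''\in\Gamma),
\]
and arbitrarily elsewhere. The two rules overlap only at $F(\square,\square)=\square$.

Given $w\ge2$, define $u(j,x)\in Q$ for $j\ge1$ and $x\ge0$ as follows. The row $u(1,0),u(1,1),\ldots$ is $AB^{w-1}\square\square\cdots$, and
\[
u(j+1,x)=F\bigl(u(j,x-1),u(j,x)\bigr),\qquad\text{where } u(j,-1)=\square.
\]
Row $2i+1$ is the configuration of the machine at time $i$, shifted $i$ cells to the right, and the even rows consist of pairs. Say that \emph{$w$ halts} if some $u(j,x)$ belongs to $H$. It is undecidable whether a given $w$ halts.

\subsection{The construction}

We introduce a finite set of \emph{symbols}. Each symbol has a \emph{level} in $\Z/3\Z$, and all but one have a \emph{state} in $Q$:
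\begin{itemize}
\item a symbol $\omega$, of level $0$, with no state;
\item symbols $\alpha,\beta,\gamma$, of level $1$, with states $A,B,\square$ respectively;
\item for all $\lambda\in\Z/3\Z$, $q\in Q\setminus H$ and $q'\in Q$, a symbol $\langle\lambda,q,q'\rangle$, of level $\lambda$, with state $F(q,q')$.
\end{itemize}

Define two relations $\to_0$ and $\to_1$ on the symbols. First, let $\omega\to_0\alpha,\beta,\gamma$ and $\omega\to_1\beta,\gamma$. Second, for each symbol $p\ne\omega$, of level $\lambda$ and state $q$, let
\[
p\to_0\langle\lambda+1,q',q\rangle\qquad\text{and}\qquad p\to_1\langle\lambda+1,q,q'\rangle
\]
for every $q'$ for which the symbol on the right exists. There are no other related pairs. Both relations raise the level by $1$, and $\omega$ never appears on the right.

List the symbols in the following order: $\alpha,\beta,\gamma$; the symbols $\langle\lambda,\square,q'\rangle$; the remaining triples; and $\omega$. Identify them, in this order, with the numbers $1,4,4^2,\ldots$. By uniqueness of base-$4$ expansions, a sum of at most three symbols determines its summands as a multiset. In particular, a nonzero difference $p'-p$ of symbols determines $p$ and $p'$. (Coding by such Sidon-type sets is a standard technique.) Let $C$ be the number identified with $\omega$, which is an absolute constant. Put
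\[
\Delta=\{p'-p: p,p'\text{ symbols}\},\qquad \Delta_i=\{p'-p:p\to_ip'\}\quad(i=0,1).
\]
These sets lie in the open interval $(-C,C)$.

Let $M\ge22C$ be an integer, and put $K=M-C+1$. Let $\MM_w$ consist of the following moves:
\begin{itemize}
\item[(M1)] $(\tau,0)$ for all $1\le\tau\le3M+2C$ with $\tau\notin(M+\Delta_0)\cup(2M+\Delta)\cup(3M+\Delta)$;
\item[(M2)] $(M+\delta,1)$ for all $\delta\in\Delta\setminus\Delta_1$;
\item[(M3)] the single move $(M+\beta-\omega,\,w)$.
\end{itemize}
The moves $(1,0),\ldots,(K-1,0)$ are all of type (M1), so Lemma~\ref{lem_pair} applies. Only (M3) depends on $w$.

\subsection{\boldmath The $P$-positions}

Define symbols $\sigma(j,x)$ for $j,x\ge0$ as follows. Let $\sigma(0,x)=\omega$. Let $\sigma(1,x)$ be $\alpha$ for $x=0$, $\beta$ for $1\le x<w$, and $\gamma$ for $x\ge w$. For $j\ge2$ let
\[
\sigma(j,x)=\langle j\bmod3,\ u(j-1,x-1),\ u(j-1,x)\rangle,
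\]
which is undefined when $u(j-1,x-1)\in H$. Thus some $\sigma(j,x)$ is undefined if and only if $w$ halts. When $\sigma(j,x)$ is defined, its level is $j\bmod3$, and for $j\ge1$ its state is $u(j,x)$. In that case put
\[
T(j,x)=jM+\sigma(j,x)-C,\qquad\text{so that}\qquad jM-C<T(j,x)\le jM.
\]
Let \emph{band $j$} be the set of positions $(a,x)$ with $(j-\frac12)M<a\le(j+\frac12)M$.

\begin{lemma}\label{lem_P}
Let $j\ge0$, and suppose $\sigma(i,x)$ is defined for all $i<j$ and all $x$. Then the $P$-positions of $\MM_w$ in band $j$ are exactly the positions $(T(j,x),x)$ for which $\sigma(j,x)$ is defined.
\end{lemma}

\begin{proof}
We use induction on $j$. In band $0$, the positions $(0,x)$ are terminal, and every other position can move to one of them, since $M/2<K$.

Let $j\ge1$. Call a position in band $j$ a \emph{candidate} if it has no move to a $P$-position in an earlier band. Write a position of band $j$ as $(a,x)$ with $a=jM+\xi-C$. For $1\le i\le j$ and every $x'$,
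\begin{equation}\label{eq_diff}
a-T(j-i,x')=iM+\xi-\sigma(j-i,x').
\end{equation}
We claim that $(a,x)$ is a candidate if and only if the following four conditions hold:
\begin{itemize}
\item[(i)] $\xi-\sigma(j-1,x)\in\Delta_0$;
\item[(ii)] $\xi-\sigma(j-i,x)\in\Delta$ for each $i\in\{2,3\}$ with $i\le j$;
\item[(iii)] if $x\ge1$, then $\xi-\sigma(j-1,x-1)\notin\Delta\setminus\Delta_1$;
\item[(iv)] if $x\ge w$, then $\xi-\sigma(j-1,x-w)\ne\beta-\omega$.
\end{itemize}
Indeed, $M/2<a-T(j-1,x)<3M/2+C$, and in this range (M1) omits only the set $M+\Delta_0$. So (i) is necessary. Given (i), we have $-C<\xi<2C$, so (\ref{eq_diff}) differs from $iM$ by less than $2C$. Hence no move reaches a $P$-position of band $j-i$ for $i\ge4$. For $i=2,3$ only (M1) can do so, and (ii) says that it does not. For $i=1$, conditions (iii) and (iv) say that (M2) and (M3) do not. This proves the claim.

A candidate satisfies $jM-2C<a<jM+C$. So its moves of types (M2) and (M3) lead to an earlier band, and its options inside band $j$ lie in its own column. The non-candidates of band $j$ are $N$, so the least candidate of a column is $P$. Any other candidate of that column can move to the least one, since $3C<K$. It remains to identify the least candidate of each column, if there is one.

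Let $j=1$. Condition (i) says that $\xi\in\{\alpha,\beta,\gamma\}$, or that $\xi=\omega+p'-p$ with $p\to_0p'$ and $p\neq\omega$. In the latter case $\xi>3C/4>\gamma$. Condition (ii) is vacuous. Among $\alpha,\beta,\gamma$, condition (iii) excludes just $\alpha$, for $x\ge1$, and condition (iv) excludes just $\beta$, for $x\ge w$. So the least candidate has $\xi=\sigma(1,x)$.

Now let $j\ge2$, and abbreviate $\sigma_i=\sigma(j-i,x)$. We show that (i) and (ii) hold if and only if $\xi$ is a symbol with $\sigma_1\to_0\xi$. The ``if'' part is clear. For the converse, (i) gives $\xi=\sigma_1+p'-p$ with $p\to_0p'$, and we must show that $p=\sigma_1$. Suppose not. For each $i\in\{2,3\}$ with $i\le j$, condition (ii) gives symbols $r,r'$ with $\xi-\sigma_i=r'-r$, that is,
\[
\sigma_1+p'+r=\sigma_i+p+r'.
\]
The two sides have the same summands. Since $p$ differs from both $\sigma_1$ and $p'$, we have $p=r$. The symbols $\sigma_i$ and $\sigma_1$ have different levels, so it follows that $\sigma_i=p'$. If $j=2$, this says that $p'=\omega$, which is impossible. If $j\ge3$, it says that $\sigma_2=p'=\sigma_3$, although $\sigma_2$ and $\sigma_3$ have different levels. Hence $p=\sigma_1$.

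Thus (i) and (ii) say that $\xi=\langle j\bmod3,q,u(j-1,x)\rangle$ for some $q\in Q\setminus H$. Every such $\xi$ satisfies (iv), because $\beta-\omega$ has only one representation as a difference of symbols. For $x=0$ condition (iii) is vacuous, and the least $\xi$ is the one with $q=\square$, namely $\sigma(j,0)$. For $x\ge1$, the symbols $\xi$ and $\sigma(j-1,x-1)$ are distinct, so their difference determines them. Hence (iii) is equivalent to $\sigma(j-1,x-1)\to_1\xi$, that is, to $q=u(j-1,x-1)$. So column $x$ has the single candidate $\xi=\sigma(j,x)$ if this symbol is defined, and no candidate otherwise.
\end{proof}

\subsection{The largest SG value}

\begin{lemma}\label{lem_max}
The SG function $G$ of $\MM_w$ takes the value $K+10C+1$ if and only if $w$ halts.
\end{lemma}

\begin{proof}
Call a position \emph{high} if its value is at least $K$. By Lemma~\ref{lem_pair}, $(a,x)$ is high if and only if there is no $P$-position $(a',x)$ with $a-K<a'\le a$.

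Suppose $w$ does not halt. Then Lemma~\ref{lem_P} describes all the $P$-positions. A high position $(a,x)$ satisfies $T(j-1,x)+K\le a<T(j,x)$ for some $j\ge1$, so $a$ lies in the interval
\[
I_j=(jM-2C,\,jM).
\]
From such a position, the moves (M1) can reach only the intervals $I_j,\ldots,I_{j-3}$. So they lead to at most $8C$ high options. There are at most $|\Delta|+1\le2C$ other moves. Hence a high position has at most $10C$ high options, and its value is at most $K+10C$.

Suppose $w$ halts, and let $j$ be least such that some $\sigma(j,x)$ is undefined. By Lemma~\ref{lem_P}, column $x$ has no $P$-position $(a,x)$ with $(j-1)M<a\le(j+\frac12)M$. Since $K\le M$ and $10C+1\le M/2$, the $10C+2$ positions
\[
(jM,x),\ (jM+1,x),\ \ldots,\ (jM+10C+1,x)
\]
are all high. Any two of them are joined by a move, since $10C+1<K$, so their values are distinct. One of them therefore has value at least $K+10C+1$. That position, or one of its options, has value exactly $K+10C+1$.
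\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_lower}]
Let $v_0=31C+3$. Given $v\ge v_0$, take $M=v-9C-3\ge22C$, so that $v=K+10C+2$. Let $E$ consist of the numbers $2^\tau3^s$ with $(\tau,s)$ of type (M1) or (M2), and let $\ell=M+\beta-\omega$. Then $D_w=\{2^\tau3^s:(\tau,s)\in\MM_w\}$.

By (\ref{eq_even}), (\ref{eq_hG}) and Lemma~\ref{lem_max}, the function $h$ associated with $D_w$ takes the value $v$ if and only if $w$ halts. We have $2\in D_w$ and $3\notin D_w$, so by Theorem~\ref{thm_h}, $c_v(D_w)$ is finite if and only if $w$ halts. This proves the first claim.

For the second claim, suppose that $f$ is computable and that $c_v(D_w)\le f(\max D_w)$ whenever $c_v(D_w)$ is finite. By the lower bound in Theorem~\ref{thm_h}, $w$ halts if and only if $h(t)=v$ for some $t\le f(\max D_w)$. This can be checked by a finite computation, a contradiction.
\end{proof}

\section{Discussion}

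Together with the computations reported in~\cite{FN}, Theorem~\ref{thm_23} gives $240\le c_3(\{2,3\})\le4320$. We have not determined the exact value.

Our constant $v_0$ depends on the chosen Turing machine and is very large. Among the games with $2\in D$, the least value for which the gap question is undecidable is at least $3$, by Theorem~\ref{thm_012}. It would be interesting to locate it. For the value $3$, Theorem~\ref{thm_2d} suggests a possible answer: is it true for every finite $D$ containing $2$ that $c_3(D)$ is finite exactly when $\nu(d)$ is even for some $d\in D$?

\end{document}
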